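# Using the decoys twice: the minimax error of estimating the false discoveries of an arbitrary learner

Claude

*Autonomous unpublished manuscript*

## Abstract

In competition-based multiple testing, the decoy wins tell us how many of the reported target wins are false. Tools such as Percolator also train on those decoys, and the RESET protocol avoids the resulting bias by holding some of them out. How much is lost if none are held out? That is, how accurately can we estimate the number of false discoveries in a list produced by an arbitrary algorithm that saw every label?

We answer this question up to an absolute constant. Suppose there are $m$ hypotheses, at most $k$ false nulls, and at most $r\le k$ reported discoveries. Suppose also that the labels of the true nulls are independent fair coins and that the false nulls always win their competitions. For the worst algorithm, the minimax root mean squared error is then of order
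$$\min\{r,\ r^{1/2}k^{1/4}m^{1/8}\},$$
whereas held-out decoys give an error of order at most $r^{1/2}$. The rate is attained by a procedure that only reruns the algorithm on thinned sets of decoys. The matching lower bound holds for every estimator, including those that know the algorithm completely. For lists of length $r\le k/2$, the false discovery proportion can therefore be estimated consistently for all algorithms if and only if $r\gg k^{1/2}m^{1/4}$.

**Keywords:** target-decoy competition, knockoffs, false discovery proportion, minimax estimation

## 1 Introduction

Target-decoy competition (TDC) compares each of $m$ observed scores with an artificial null score and labels the hypothesis a target win or a decoy win [5, 11]. The knockoff filter rests on the same comparison [1]. A true null is equally likely to receive either label. Hence, in any set chosen without looking at the labels, the number of decoy wins estimates the number of false target wins.

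In practice the set is often chosen by looking at the labels. Percolator, for example, trains a classifier to separate the targets from the decoys, and then counts the same decoys to estimate the false discovery rate (FDR) [14]. Freestone et al. found that it can fail to control the FDR [7], and they introduced RESET, which reserves a random subset of the decoys for estimation [6, 8]. AdaPT and Adaptive Knockoffs similarly conceal labels from the learner [16, 20].

These methods change the analysis so that no decoy is used twice. They leave open what can be said about a list that did use the decoys twice, and hence how much is gained by avoiding such reuse. One might expect that nothing can be said, since a flexible learner can separate the targets from the decoys perfectly. Alternatively, one might hope that an analyst who knows the learner can undo its bias at little cost.

In this paper we show that neither is the case, and we find the exact order of the cost. We assume that the true null labels are independent fair coins, that there are at most $k$ false nulls, all of which are target wins, and that the list has length at most $r\le k$. We first introduce **RETRACE** (REpeated Thinning, Rerunning And Correction of Estimates). It chains RESET's split to estimate the number of false discoveries in the learner's original list, with root mean squared error at most $4r^{1/2}k^{1/4}m^{1/8}$ (Theorem 1). This bound improves on the trivial error $r$ once $r$ is large compared with $k^{1/2}m^{1/4}$.

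Our main result, Theorem 2, shows that the smaller of these two bounds is optimal up to a constant, for all $r\le k\le m$. For long lists, using the decoys twice therefore multiplies the usual $r^{1/2}$ error by exactly the order $k^{1/4}m^{1/8}$ in the worst case. When $r$, $k$ and $m$ are proportional, the false discovery proportion (FDP) can be estimated to within order $m^{-1/8}$ and no better.

The closest published work addresses different questions. Luo, Fithian and Lei estimate the FDR, which is the *expected* FDP, of any selection procedure [17]. Their estimator has nonnegative bias, and they bound its variance for the lasso under block orthogonality. Prediction bands for the *realized* FDP in the competition setting require an ordering that does not peek at the labels [3, 15]. Closed testing covers all subsets at once, but makes no use of the learner [9]. Inference through algorithmic stability requires a stable, typically randomized, selection rule [22]. We impose no condition on the learner.

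Our proofs borrow several ideas. RETRACE uses Kaczmarz's projection step [13] within an iterative correction scheme like that of private multiplicative weights [10], and we analyze it by online-to-batch conversion [2]. The lower bound uses random codes to keep a posterior distribution uncertain, as Elder did for adaptive data analysis [4]. It also uses the pinning argument of Montanari [18] and of Raghavendra and Tan [19].

## 2 The RETRACE procedure

### 2.1 Competition with an unrestricted learner

Hypothesis $i\in[m]$ has a winning score, a vector of features, and a label $L_i=\pm1$. Let $D=\{i:L_i=-1\}$ be the decoy wins, $T=[m]\setminus D$ the target wins, and $F$ the false nulls. We condition throughout on everything the learner uses other than the labels, including its random seed.

A **learner** is then any map that assigns to each $D\subseteq[m]$ a list $S(D)\subseteq[m]\setminus D$. We want to estimate the number of false discoveries in its list,
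$$V=|S(D)\setminus F|.$$

**Assumption 1.** *The labels are independent. The probability $q_i=P(L_i=-1)$ equals $1/2$ for a true null and is at most $1/2$ for a false null.*

**Assumption 2.** *Assumption 1 holds, and $q_i=0$ for every false null.*

Both assumptions are stronger than that of [6], which leaves the labels of the false nulls unrestricted. Assumption 2 is sometimes called the zero assumption [21]. Some such condition is needed to estimate $V$ rather than bound it, because a false null with $q_i=1/2$ cannot be told apart from a true null.

Let $\theta_i=q_i/(1-q_i)\in[0,1]$ and $V^*=\sum_{i\in S(D)}\theta_i$. Then $V\le V^*$ under Assumption 1, and $V=V^*$ under Assumption 2.

For comparison, suppose RESET trains on each decoy with probability $1/2$ and selects $r$ of the remaining hypotheses. Each selected true null is then independently a target win with probability $2/3$. Under Assumption 2, twice the number of selected decoys estimates the number of selected false targets with mean squared error at most $2r$.

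### 2.2 The RETRACE procedure

Let $k\ge\sqrt m$ be an upper bound on $|F|$; the choice $k=m$ is always available. Define
$$\Lambda=k^{1/2}m^{1/4},\qquad \nu=\lfloor\Lambda/\sqrt m\rfloor,\qquad \varepsilon=\frac1{2\nu\sqrt m},\qquad s=\frac1{1+\varepsilon}.$$
RETRACE consists of the following steps.

1. Draw $N$ uniformly from $\{0,\dots,\nu-1\}$ and set $D_0=D$. For $j=1,\dots,N$, obtain $D_j$ by keeping each element of $D_{j-1}$ independently with probability $s$.

2. Give every hypothesis the weight $w_i=1$.

3. For $j=N,N-1,\dots,1$, run the learner on $D_j$, so that the removed decoys are presented to it as targets. If its list $S_j=S(D_j)$ is nonempty, add a common amount to the weights in $S_j$ so that
$$\sum_{i\in S_j}w_i=\frac{|S_j\cap D_{j-1}|}{\varepsilon}.$$

4. Report $\hat V=\sum_{i\in S(D)}w_i$.

Each round of Step 3 is a RESET split, with $D_j$ as the training decoys and $D_{j-1}\setminus D_j$ as the estimating decoys. The lists $S_j$ need not resemble $S(D)$. What matters is that a large error on any list moves $w$ substantially closer to $\theta$, which cannot happen often. The thinning is also so slight that the learner cannot reliably tell the original data from the reruns.

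### 2.3 RETRACE estimates the false discoveries of every learner

The following theorem is proved in Supplementary Section S.1.

**Theorem 1.** *Suppose that Assumption 1 holds, $|F|\le k$, $m\ge4$ and $\sqrt m\le k\le m$. Then for every learner*
$$E\left[\frac{(\hat V-V^*)^2}{|S(D)|\vee1}\right]\le16\,k^{1/2}m^{1/4}.$$

By Markov's inequality, $\hat V+4\sqrt{|S(D)|\Lambda/\gamma}$ is a $1-\gamma$ upper prediction bound on $V$. RETRACE needs fewer than $m^{1/4}$ reruns, and averaging $\hat V$ over repeated applications preserves Theorem 1.

Now let $r\le k$ bound the length of the lists, and write
$$\rho=\min\{r,\sqrt{r\Lambda}\}=\min\{r,\ r^{1/2}k^{1/4}m^{1/8}\}.$$
If $r>\Lambda$ and $m\ge4$, then $k>\sqrt m$ and Theorem 1 applies. Otherwise the estimate $0$ has error at most $r\le3\rho$. Hence, under Assumption 2, every learner admits an estimator with
$$E(\hat V-V)^2\le16\rho^2\quad\text{whenever }|F|\le k.\tag{1}$$

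## 3 No estimator achieves a better rate

### 3.1 The minimax error

An **estimator** is now any function of the labels, possibly randomized. It may depend on the learner in any way, and its running time is unrestricted.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all integers $1\le r\le k\le m$ there is a learner, with lists of length at most $r$, such that for every estimator $\hat V$,*
$$\max_{|F|\le k}P_F\big(|\hat V-V|\ge c\rho\big)\ge c.$$
*Here $P_F$ is the law of the labels under Assumption 2.*

**Corollary 1.** *Under Assumption 2, for all $1\le r\le k\le m$,*
$$\max_{S:\,|S|\le r}\ \inf_{\hat V}\ \max_{|F|\le k}\ \big(E_F(\hat V-V)^2\big)^{1/2}\ \asymp\ \min\{r,\ r^{1/2}k^{1/4}m^{1/8}\},$$
*with absolute constants. If $r\le k/2$, the lower bound is attained by a learner that reports exactly $r$ discoveries. In that range, $V/r$ can be estimated consistently, uniformly over $F$ and over learners, if and only if $r/(k^{1/2}m^{1/4})\to\infty$.*

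The proofs are in Supplementary Section S.3. The next two sections describe the two ingredients of the construction.

### 3.2 Many groups of discoveries can be ambiguous at once

A *word* is a sequence of $b$ hypotheses, and it *matches* if all its entries are target wins. We hide a word of false nulls in one of two large dictionaries of random words, and a sign records which one. If each dictionary contains exactly one matching word, the labels do not reveal which of the two words is the real one.

The expected number of chance matches is proportional to $(|T|/m)^b$, and $|T|$ fluctuates by order $\sqrt m$. We therefore need about $1+b/\sqrt m$ dictionary sizes to ensure that one of them gives roughly one chance match. Crucially, the same size then works for many pairs of dictionaries simultaneously. We can afford $n$ pairs of each size, and report a word from each of $n$ pairs, provided that
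$$nb\lesssim r\qquad\text{and}\qquad nb^2\lesssim k\sqrt m.\tag{2}$$

With independent signs this forces an error of order $b\sqrt n$, which is at most of order $\Lambda$. That is too small when $r\gg\Lambda$.

### 3.3 Dependent signs raise the error from $n^{1/2}$ to $n^{3/4}$

Let $z\in\{\pm1\}^n$ be the vector of signs. For $\sigma>0$, the numbers of matching words in pair $p$ will be
$$y_p^\pm=\mathrm{Poisson}(\sigma)+1\{z_p=\pm1\},\qquad p=1,\dots,n,\tag{3}$$
with independent Poisson variables. Let $A=\{p:y_p^+=y_p^-=1\}$ be the ambiguous pairs.

We make the signs dependent by giving the learner and the estimator a *hint* about them.

**Lemma 1.** *There is an absolute constant $c_1>0$ with the following property. For every $n\ge1$ there is a joint law of a uniform $z\in\{\pm1\}^n$ and a discrete hint $\mathcal H$ such that, for every $\sigma\in[1,2]$, with probability at least $c_1$,*
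$$\max_{u\in\{\pm1\}^n}E\Big[\,\Big|\sum_{p\in A}u_p(z_p-z'_p)\Big|\ \Big|\ y,\mathcal H\Big]\ge c_1n^{3/4}.\tag{4}$$
*Here $y$ is generated by (3), independently of $\mathcal H$ given $z$, and $z'$ is an independent draw from the law of $z$ given $(y,\mathcal H)$.*

The proof is in Supplementary Section S.2. The hint contains about $\sqrt n$ lists of random vectors, each of which may conceal a vector having correlation about $n^{-1/4}$ with $z$. Typically the data either identify such a vector or miss it entirely. With constant probability, however, at least one vector is on the borderline, and its uncertain status affects all the ambiguous pairs together.

The resulting error is $bn^{3/4}$. Its fourth power is $(nb)^2(nb^2)$, which has order $r^2k\sqrt m$ when both constraints in (2) are tight. This is the rate of Theorem 1.

## 4 Discussion

Training on every decoy does not destroy the information about the number of false discoveries in a long list, but it can make that number polynomially harder to estimate. Under Assumption 2, RESET's split achieves an error of order $r^{1/2}$ for every learner. Theorem 2 shows that no correction applied afterwards can offer the same guarantee.

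The results also apply to independent p-values that are uniform for the true nulls and at most $1/2$ for the false nulls, provided that only p-values at most $1/2$ are reported. Label hypothesis $i$ a target win if $p_i\le1/2$, and condition on the scores $\min(p_i,1-p_i)$. For the lower bound, take the false null p-values to be uniform on $[0,1/2]$, so that the scores carry no information.

Our conclusions concern the worst case. The learner in Theorem 2 is artificial, Percolator itself may be much easier to assess, and we report no experiments. The constant in the lower bound is very small, and the upper bound is numerically weak at realistic sizes: it is still trivial for $m=10^6$ and $k=r=10^5$. We also leave open the minimax error when the labels of the false nulls are unrestricted, as they are in [6].

## Supplementary material

We use the Paley–Zygmund inequality in the form $P(X\ge EX/2)\ge(EX)^2/(4EX^2)$, which holds for any real random variable with $EX>0$. Logarithms are natural unless indicated otherwise, and $I$ denotes mutual information.

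### S.1 Proof of Theorem 1

For $0<t\le2$, let $P_t$ be the law of a random set that contains each $i$ independently with probability $tq_i$. The observed $D$ has law $P_1$, and one thinning step takes $P_t$ to $P_{st}$.

Let $g_N(D)$ be the expectation, over the thinning, of the loss $(\hat V-V^*)^2/(|S(D)|\vee1)$ for a given input $D$ and a given $N$. We must bound $\nu^{-1}\sum_{N<\nu}E_{P_1}g_N$.

Put $\tau=\nu\varepsilon=1/(2\sqrt m)\le1/4$. Every $t\in[s^\nu,s^{-\nu}]$ satisfies
$$|t-1|\le e^\tau-1\le1.14\tau\le0.29.$$

**Step 1: the average loss along a chain is small.** Fix $t_0\in\{s^\nu,1\}$ and let $t_j=t_0s^{-j}$. We claim that
$$\frac1\nu\sum_{N=0}^{\nu-1}E_{P_{t_N}}g_N\le6.5\Lambda.\tag{S1}$$

Draw $C_\nu\sim P_{t_\nu}$ and thin it repeatedly to obtain $C_0\subseteq\dots\subseteq C_\nu$, with $C_j\sim P_{t_j}$. Let $w^0=(1,\dots,1)$. Obtain $w^{j+1}$ from $w^j$ by RETRACE's update, using the list $S=S(C_j)$ and the estimate $\tilde V=|S\cap C_{j+1}|/\varepsilon$. Set
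$$X_j=\frac{\big(\sum_{i\in S}(w_i^j-\theta_i)\big)^2}{|S|\vee1}.$$
The first $N$ updates are distributed as RETRACE applied to $C_N$ with $N$ thinnings. Hence $EX_N=E_{P_{t_N}}g_N$.

The update changes only the component of $w^j-\theta$ along the indicator vector of $S$. Therefore
$$\|w^{j+1}-\theta\|^2=\|w^j-\theta\|^2-X_j+\frac{(\tilde V-\sum_{i\in S}\theta_i)^2}{|S|\vee1}.\tag{S2}$$

Given $C_0,\dots,C_j$, the hypotheses $i\notin C_j$ enter $C_{j+1}$ independently, with probabilities $\varepsilon\theta_i(t_j)$, where $\theta_i(t)=tq_i/(1-tq_i)$. Since $1-t_jq_i\ge0.355$, we have $\theta_i(t_j)\le2$ and
$$|\theta_i(t_j)-\theta_i|=\frac{q_i|t_j-1|}{(1-q_i)(1-t_jq_i)}\le3.3\tau.$$
Splitting into variance and squared bias, the last term of (S2) has conditional mean at most
$$2/\varepsilon+m(3.3\tau)^2\le4\nu\sqrt m+3.$$

Now sum (S2) over $j<\nu$ and use $\|w^0-\theta\|^2\le k$. With $x=\Lambda/(\nu\sqrt m)\in[1,2)$, we get
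$$\frac1\nu\sum_{j<\nu}EX_j\le\frac k\nu+4\nu\sqrt m+3=\Lambda\Big(x+\frac4x\Big)+3\le5\Lambda+3.$$
Since $\Lambda\ge\sqrt m\ge2$, this proves (S1).

**Step 2: the two chains dominate the observed data.** Fix $N$, and let $a=s^{\nu-N}$ and $a'=s^{-N}$. Then $a<1\le a'$ and $a'-a\le s^{-\nu}-1\le1.14\tau$. Whenever $P_1(D)>0$,
$$\frac{P_t(D)}{P_1(D)}=\prod_i\big(1+\kappa_i(t-1)\big),$$
where $\kappa_i=1$ for $i\in D$ and $\kappa_i=-\theta_i$ otherwise.

Choose $\omega\in[0,1]$ with $\omega a+(1-\omega)a'=1$. Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to each factor. The linear terms cancel, leaving
$$\omega\log\frac{P_a(D)}{P_1(D)}+(1-\omega)\log\frac{P_{a'}(D)}{P_1(D)}\ge-m(1-a)(a'-1)\ge-\frac{m(1.14\tau)^2}4\ge-0.09.$$
Thus $P_1\le1.1(P_a+P_{a'})$ pointwise. Averaging over $N$ and applying (S1) for both values of $t_0$ bounds the expected loss by $2.2\times6.5\Lambda\le16\Lambda$. ∎

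### S.2 Proof of Lemma 1

**The hint.** Let
$$J=\lceil\sqrt n\rceil,\qquad\delta^2=\frac1{8J},\qquad M=6\cdot10^6J,\qquad Q=2M+1.$$
Then $1/16\le n\delta^2\le J/8$ and $n\delta\ge n^{3/4}/4$.

A *copy* of $z$ is a vector $v\in\{\pm1\}^n$ whose entries are independent given $z$, with $E[v_p\mid z]=\delta z_p$. Its conditional density relative to the uniform law is
$$\lambda_v(z)=\prod_p(1+\delta v_pz_p).$$
Each entry carries at most $\delta^2$ units of information about $z_p$, so $I(v;z)\le J/8$. All the copies below are independent given $z$, and all other draws are independent.

1. Draw $\ell$ uniformly from $\{0,\dots,J-1\}$, and draw copies $v'_1,\dots,v'_J$.
2. For each $j\in[J]$, draw a copy $v_j$, a fair bit $\chi_j$, and a uniform integer $h_j\in[-M,M]$.
3. Let the multiset $\mathcal C_j$ consist of a $\mathrm{Poisson}(e^{h_j})$ number of uniform vectors, which we call *spurious*, together with $v_j$ if $\chi_j=1$.

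The hint is $\mathcal H=\big(\ell,v'_1,\dots,v'_\ell,(h_j,\mathcal C_j)_{j\le J}\big)$.

Adding a point of density $\lambda$ to a Poisson process of mean size $e^h$ gives the likelihood ratio $e^{-h}\sum_v\lambda(v)$. Hence the likelihood of $(h_j,\mathcal C_j)$, as a function of $z$, is proportional to
$$1+e^{-h_j}\sum_{v\in\mathcal C_j}\lambda_v(z).\tag{S3}$$
The first term corresponds to $\chi_j=0$. Each other term corresponds to $\chi_j=1$ and $v_j=v$.

Let $\mathcal G_j$ consist of $y$ and all of $\mathcal H$ except $(h_j,\mathcal C_j)$. Write $\langle\cdot\rangle_j$ for the expectation over $z$ given $\mathcal G_j$, and define
$$\iota_j=\log\langle\lambda_{v_j}\rangle_j,\qquad X=\sum_{p\in A}v_{jp}\big(z_p-\langle z_p\rangle_j\big),\qquad d_j=E[X\mid\mathcal G_j,v_j].$$

**Step 1: knowing $v_j$ shifts the ambiguous signs.** Conditioning first on $(z,\mathcal G_j)$ gives
$$EX=\delta\sum_pE\big[1\{p\in A\}\operatorname{Var}(z_p\mid\mathcal G_j)\big],\qquad EX^2\le4n^2\delta^2+4n\le68n^2\delta^2.$$

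The event $p\in A$ has probability $\sigma e^{-2\sigma}>1/30$ under either value of $z_p$, so it is uninformative about $z_p$. To bound the variance from below, also reveal the other entries of $z$ and all the copies except $v_j$. On $\{p\in A\}$, the only information about $z_p$ then comes from at most $2J$ entries of copies. These carry at most $2J\delta^2=1/4$ units of information. By Pinsker's inequality the mean square of the posterior mean of $z_p$ is at most $1/2$, so its mean posterior variance is at least $1/2$.

It follows that $Ed_j=EX\ge n\delta/60$ and $Ed_j^2\le68n^2\delta^2$. By Paley–Zygmund,
$$P(d_j\ge n\delta/120)\ge10^{-6}.\tag{S4}$$

**Step 2: each list is borderline with probability of order $1/J$.** We have
$$E\iota_j=I(v_j;\mathcal G_j)\le I(v_j;z)\le J/8,\qquad Ee^{-\iota_j}\le1.$$
The second bound shows that the negative part of $\iota_j$ has mean at most 1. Hence $E|\iota_j|\le3J$, and $P(|\iota_j|>M)\le10^{-6}/2$.

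Let $E_j$ be the event that
$$\chi_j=1,\qquad h_j=\lfloor\iota_j\rfloor,\qquad d_j\ge n\delta/120,\qquad e^{-h_j}\sum_{v\in\mathcal C_j\text{ spurious}}\langle\lambda_v\rangle_j\le2.$$
The pair $(\chi_j,h_j)$ is independent of $(\mathcal G_j,v_j)$. Given all four, the last expression, including its factor $e^{-h_j}$, has mean 1. Together with (S4) and Markov's inequality, this gives
$$\frac{10^{-6}}{8Q}\le P(E_j)\le\frac1Q.\tag{S5}$$

Suppose $E_j$ occurs, and let $u$ be the realized value of $v_j$. By (S3), given $(y,\mathcal H)$, the alternative $\{\chi_j=0\}$ has weight 1. The alternative $\{\chi_j=1,v_j=u\}$ has weight at least 1, and the total weight is at most $3+e<6$. Both alternatives therefore have posterior probability at least $1/6$.

Under the first alternative $z$ has its law given $\mathcal G_j$. Under the second it has its law given $\mathcal G_j$ and $v_j=u$. The two conditional means of $\sum_{p\in A}u_pz_p$ thus differ by $d_j$. Two independent posterior draws fall in these respective alternatives with probability at least $1/36$. By Jensen's inequality, the left side of (4) is at least
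$$d_j/36\ge n^{3/4}/17280.$$
It remains to show that some $E_j$ occurs with constant probability.

**Step 3: two lists interact only weakly.** Fix $j\ne l$. Let $\mathcal G$ consist of $y$ and all of $\mathcal H$ except $(h_j,\mathcal C_j)$ and $(h_l,\mathcal C_l)$. Write $\langle\cdot\rangle$ for the expectation over $z$ given $\mathcal G$, and set
$$\Gamma=\log\frac{\langle\lambda_{v_j}\lambda_{v_l}\rangle}{\langle\lambda_{v_j}\rangle\langle\lambda_{v_l}\rangle}.$$

Let $\mathcal G^-$ be $\mathcal G$ without $\ell$ and the copies $v'_1,\dots,v'_\ell$. Given $\ell=q$, the copy $v_l$ can play the role of $v'_{q+1}$. By the chain rule,
$$E\Gamma=I(v_j;v_l\mid\mathcal G)=\frac1J\sum_{q=0}^{J-1}I(v_j;v'_{q+1}\mid\mathcal G^-,v'_1,\dots,v'_q)\le\frac{I(v_j;z)}J\le\frac18.$$
Also $Ee^{-\Gamma}\le1$, so $E|\Gamma|\le3$.

Now condition on $(\mathcal G,v_j,v_l)$ and on $\chi_j=\chi_l=1$. Then $\iota_l$ depends only on $h_j$ and the spurious vectors of $\mathcal C_j$, and symmetrically for $\iota_j$. Define
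$$U(z)=1+e^{-h_j}\sum_{v\in\mathcal C_j\text{ spurious}}\lambda_v(z),\qquad \iota^0=\log\langle\lambda_{v_l}\rangle,$$
$$\xi=\langle U\rangle,\qquad \xi'=\frac{\langle\lambda_{v_l}U\rangle}{\langle\lambda_{v_l}\rangle},\qquad \beta=e^{-h_j}\langle\lambda_{v_j}\rangle.$$
By (S3),
$$e^{\iota_l-\iota^0}=\frac{\xi'+\beta e^\Gamma}{\xi+\beta},$$
which lies between $\xi'/\xi$ and $e^\Gamma$.

For each value of $h_j$, both $\xi$ and $\xi'$ are at least 1 and have mean 2. Thus $|\iota_l-\iota^0|\le\max\{|\Gamma|,\log\xi,\log\xi'\}$, and
$$P(|\iota_l-\iota^0|>x\mid h_j)\le4e^{-x}\quad\text{for }x\ge|\Gamma|.$$
Consequently, for all integers $a$ and $a'$,
$$P(\lfloor\iota_l\rfloor=a'\mid h_j=a)\le\varphi(a'):=\begin{cases}1,&|a'-\iota^0|\le|\Gamma|+1,\\ 4e^{1-|a'-\iota^0|},&\text{otherwise.}\end{cases}$$
This bound does not depend on $a$, and $\sum_{a'}\varphi(a')\le2|\Gamma|+16$.

The two sets of spurious vectors are independent. The conditional probability of $E_j\cap E_l$ is therefore at most
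$$\frac1{Q^2}\sum_{a'}\varphi(a')\sum_aP(\lfloor\iota_j\rfloor=a\mid h_l=a')\le\frac{2|\Gamma|+16}{Q^2}.$$
Removing the conditioning gives $P(E_j\cap E_l)\le22/Q^2$.

**Step 4: some list is borderline.** By Cauchy–Schwarz, (S5) and Step 3,
$$P\Big(\bigcup_jE_j\Big)\ge\frac{\big(10^{-6}J/(8Q)\big)^2}{J/Q+22(J/Q)^2}.$$
The ratio $J/Q$ lies between two positive absolute constants, so the right side is bounded below by an absolute constant. ∎

### S.3 Proofs of Theorem 2 and Corollary 1

Suppose first that $r<144$. Let $F$ be $\emptyset$ or $\{1\}$ with equal probability, and let the learner report $T\cap\{1\}$. Every estimator then errs by at least $1/2$ with probability at least $1/4$. This suffices because $\rho<144$.

From now on $m\ge r\ge144$. Set
$$n=\lceil r^2/\Lambda^2\rceil,\qquad b=\lfloor r/(6n)\rfloor,\qquad G=1+\lfloor18b/\sqrt m\rfloor,\qquad K=Gnb.$$
Since $r\le k$, we have $r/n\ge\min\{r,\sqrt m/2\}\ge6$, so $b\ge r/(12n)$. Also $n\le2\max\{1,r^2/\Lambda^2\}$. It follows that
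$$K\le\frac r6+\frac{r^2}{2n\sqrt m}\le k,\qquad bn^{3/4}\ge\frac{\rho}{15}.\tag{S6}$$

**Step 1: the labels and the false nulls.** Draw $T\subseteq[m]$ with probability proportional to $|T|^K$. Given $T$, draw $K$ independent uniform elements of $T$, and arrange them into words $B_{gp}\in T^b$ for $g\in[G]$ and $p\in[n]$. Let $F$ be the set of all their entries, so that $|F|\le k$.

The joint probability of $T$ and the words is constant on the event that all the entries lie in $T$. Hence, given the words, $T$ is uniform among the supersets of $F$. This is exactly the law $P_F$.

The size $t=|T|$ has probabilities $\pi(t)\propto\binom mt t^K$ on $\{1,\dots,m\}$, and $Et\ge m/2$. We bound its variance by a standard argument for ultra-log-concave laws (cf. [12]). The function
$$\psi(t)=\frac{(t+1)\pi(t+1)}{\pi(t)}=(m-t)(1+1/t)^K$$
is decreasing, and $E\psi(t)\le Et$. Therefore
$$E[t(t-1)]=E[t\psi(t)]\le Et\cdot E\psi(t)\le(Et)^2,$$
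so $\operatorname{Var}t\le Et\le m$.

Put $t_-=Et-2\sqrt m\ge m/3$. With probability at least $3/4$, $t$ lies in the window $[t_-,t_-+4\sqrt m]$.

**Step 2: the dictionaries.** For each $g$, draw $(z^g,\mathcal H^g)$ from Lemma 1, independently of everything else. Let $\mu_g=2^{1-g}(m/t_-)^b$.

For each $g$, $p$ and sign $\pm$, form an unordered dictionary. It contains a $\mathrm{Poisson}(\mu_g)$ number of uniform words from $[m]^b$, together with $B_{gp}$ if $z^g_p=\pm1$.

Let $\mathcal W$ comprise all the hints and dictionaries. It is generated from the words $B_{gp}$ and from independent randomness, so given $(\mathcal W,F)$ the labels still have law $P_F$. We will define one learner for each value of $\mathcal W$, and allow the estimator to know $\mathcal W$.

Condition on a set $T$ whose size is in the window. The $G$ groups are then independent. In group $g$, the number of chance matches per dictionary is Poisson with mean
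$$\mu_g(t/m)^b=2^{1-g}(t/t_-)^b.$$
Since $0\le b\log_2(t/t_-)\le18b/\sqrt m$, there is exactly one $g\in[G]$ for which this mean, $\sigma$, lies in $[1,2)$. We work with that group and drop its index.

Its numbers of matching words $y$ follow (3). Given $(z,\mathcal H,y)$, its matching words are independent and uniform on $T^b$. Its other words are independent of all these quantities.

Let $F'$ be the set of entries of the words $B_{g'p}$ in the other groups. By the preceding paragraph, the law of $z$ given $(\mathcal W,T,F')$ is its law given $(y,\mathcal H)$ in Lemma 1.

**Step 3: the learner.** If $t$ is outside the window, the learner reports nothing. Otherwise it computes a maximizer $u$ in (4).

For $p\in A$, consider the unique matching word in the dictionary of pair $p$ with sign $u_p$. Let $S_p$ be the set of its entries that occur in no other matching word of the group. The learner reports $\bigcup_{p\in A}S_p$, a subset of $T$ of size at most $nb\le r$.

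If $z_p=u_p$, then $S_p\subseteq F$. If $z_p\ne u_p$, then $S_p\cap F=S_p\cap F'$. Writing $a_p=|S_p\setminus F'|$, we obtain
$$V=\frac12\sum_{p\in A}a_p(1-u_pz_p).\tag{S7}$$

Let $Y=\sum_p(y_p^++y_p^-)$. Given $(T,y,\mathcal H)$, the vector $(a_p)$ is independent of $z$, and each of its entries has mean
$$\bar a=t\big(1-(1-1/t)^b\big)\,(1-1/t)^{b(Y-1)+(G-1)nb}.$$

Since $E[Y\mid T]\le5n$, Lemma 1 and Markov's inequality show that (4) and $Y\le10n/c_1$ hold together with conditional probability at least $c_1/2$. On that event the last exponent is at most $(2/c_1+1)m$. Using $t\ge m/3$ and $b\le t$, we get
$$\bar a\ge\frac b2\exp\big(-6(2/c_1+1)\big).$$

**Step 4: the expected error.** Reveal $F'$ to the estimator as well, which can only help it. Let $V'$ be given by (S7) with $z$ replaced by an independent posterior draw $z'$. By the triangle inequality, every estimator has conditional expected error at least half the conditional mean of $|V-V'|$.

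Averaging over $(a_p)$ by Jensen's inequality gives
$$E\big[|\hat V-V|\ \big|\ T,y,\mathcal H\big]\ge\frac{\bar a}4\,E\Big[\,\Big|\sum_{p\in A}u_p(z_p-z'_p)\Big|\ \Big|\ y,\mathcal H\Big].$$
By Step 3 and (S6), every estimator based on $(\mathcal W,T)$ therefore has $E|\hat V-V|\ge c_2\rho$, for an absolute constant $c_2>0$.

Hence there is a value of $\mathcal W$ for which the Bayes risk, under the prior $P(F\in\cdot\mid\mathcal W)$, is at least $c_2\rho$. Fix this value and its learner.

**Step 5: from expectation to probability.** Let $V''$ be an independent draw from the posterior law of $V$ given $T$. It is itself a randomized estimator, so $E|V-V''|\ge c_2\rho$. By (1),
$$E(V-V'')^2=2E\operatorname{Var}(V\mid T)\le32\rho^2.$$
Paley–Zygmund gives $P(|V-V''|\ge c_2\rho/2)\ge c_2^2/128$.

For any estimator, $(\hat V,V)$ and $(\hat V,V'')$ have the same law. Therefore
$$P(|\hat V-V|\ge c_2\rho/4)\ge c_2^2/256.$$
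The same inequality holds under $P_F$ for some $F$ in the support of the prior. This proves Theorem 2. ∎

**Proof of Corollary 1.** The first statement follows from (1) and Theorem 2.

If $r\le k/2$, reserve $r$ hypotheses as false nulls, and apply Theorem 2 to the others with parameters $(m-r,k-r,r)$. This changes $\rho$ by at most a constant factor. The reserved hypotheses are always target wins, so the learner can use them to extend its list to length $r$ without changing $V$.

Finally, $\rho/r=\min\{1,\sqrt{\Lambda/r}\}$ tends to zero if and only if $r/\Lambda\to\infty$. In that case (1) gives uniform consistency, and otherwise Theorem 2 rules it out. ∎
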